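\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,times}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\hat}{\widehat}
\renewcommand{\bar}{\overline}

\title{A Short Regret Proof for Dynamic Assortment Optimization\\
with Changing Contextual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit dynamic assortment optimization under a multinomial logit (MNL) model
whose utilities are linear in $d$-dimensional, time-varying product features.
Chen, Wang and Zhou showed that their MLE-UCB policy has regret
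$\widetilde O(d\sqrt T)$ over $T$ periods. We give a short, self-contained proof
of this theorem, with the same policy, tuning and explicit bound. All
probabilistic estimates come from one martingale inequality, which is proved by
completing a square. It controls the exploration design, the pilot estimator and
the later estimators, which previously required three separate arguments. We use
no covering argument, mixture or third-derivative estimate, and the only result
we quote is Ville's maximal inequality. The proof also shows that a different
tuning removes the assortment capacity from the bound.

\noindent\textbf{keywords}: Assortment optimization, multinomial logit bandits,
maximum likelihood, self-normalized martingales, regret.
\end{abstract}

\section{Introduction}

A retailer who can display only $K$ out of $N$ products must learn what customers
prefer from the purchases that the displays generate. When the catalog is large
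and the attributes of its products keep changing, it is impractical to learn each
product separately. The contextual MNL model therefore assigns to product $j$ at
time $t$ the mean utility $v_{tj}^\top\theta_0$, where the feature
$v_{tj}\in\R^d$ is observed and the coefficient $\theta_0$ is unknown.

For this model, \citet{CWZ} introduced the MLE-UCB policy. After a short period
of random exploration, it computes a \emph{pilot} maximum likelihood estimator
(MLE). In each later period it computes a \emph{local} MLE in a ball around the
pilot, and offers the assortment with the largest upper confidence bound (UCB) on
revenue. Their main theorem bounds the regret by $\widetilde O(d\sqrt T)$. The
bound does not involve $N$, and its leading term depends only logarithmically on
$K$ and on the remaining problem parameters.

Three random objects have to be controlled in order to prove this theorem: the
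exploration design, the pilot estimator, and the local estimators. The original
proof has a different tool for each. The design is handled by a covariance
estimate \citep{Vershynin}, and the pilot by a theorem on generalized linear
models \citep{LLZ}. The local estimators require the inequality of
\citet{Freedman}, a comparison of variance with Kullback--Leibler divergence, and
an $\varepsilon$-net. On top of the imported results, that proof takes nine
lemmas and two corollaries.

Our main contribution is a proof in which one elementary inequality does all
three jobs. For a martingale $G_t$ with regularized cumulative covariance $H_t$,
we follow the maximum of $u^\top G_t-u^\top H_tu$ over a ball from one period to
the next. Completing a square bounds its increment, so we never have to pass from
a fixed $u$ to all $u$. The drift of this maximum is at most
$\tr(H_t^{-1}M_t)$, where $M_t=H_t-H_{t-1}$. Up to a constant, the same trace
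bounds the squared confidence width of the policy. A single determinant
calculation thus gives both the estimation error and the regret.

As a second contribution, the argument gives explicit constants for every radius
of the local MLE (Theorem~\ref{thm:explicit}). In particular, this radius need
not shrink as $K$ grows.

\subsection{Related work}

Later work on contextual MNL bandits has mostly analyzed other policies.
\citet{OI} give a tractable UCB policy whose leading regret term involves the
worst-case curvature of the model. \citet{PG} remove this factor for uniform
revenues, building on \citet{Faury}, and \citet{LO24} obtain nearly minimax rates
through online mirror descent. \citet{LO25} prove variance-dependent bounds that
are free of $K$. In these respects their bounds go beyond the theorem considered
here.

The shortest earlier treatment of a constrained MLE that we know is the one of
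\citet{LYJ}, which \citet{LO25} adapt to the MNL model. It mixes likelihood
ratios over a uniform prior, applies the Donsker--Varadhan formula and a volume
comparison, and reaches the Fisher norm through self-concordance. This can
replace the $\varepsilon$-net of \citet{CWZ}, but it leaves the other two steps
in place. It does not bound the smallest eigenvalue of the design. Also, its
squared radius has a logarithmic factor multiplying $d$, whereas the analysis of
the unconstrained pilot calls for $d+\log T$. Our Lemma~\ref{lem:mart} covers all
three steps.

Another related line of research concerns Bernstein-type bounds for
self-normalized martingales \citep{Faury,Ziemann,Akhavan,Metelli}.
Lemma~\ref{lem:mart} belongs to this family, and we claim no improvement in
strength. One-step recursions for such processes already appear in \citet{DHK}.
Closest to our argument are the one-step supermartingales of \citet{MGR}, who
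treat scalar noise by a hyperbolic cosine inequality of Pinelis, and of
\citet{Janz}, who proves Bennett inequalities in Hilbert space. Our one-step
estimate is the ``forward'' update of \citet{Vovk} and \citet{AW}, restricted to
a ball. The idea of turning such pathwise estimates into tail bounds was
developed by \citet{RS}; see \citet{CQRZ} for the sub-Gaussian self-normalized
case.

The deterministic ingredients are known. We keep the optimism argument and the
covariance formula for the revenue gradient from \citet{CWZ}. The determinant
bound is the elliptical potential lemma \citep{HAK,DHK}, and localizing an
estimator by convexity is classical \citep{HP}. Lemma~\ref{lem:compare} is often
derived from a bound on third derivatives \citep{TLC}; we use the perturbation
argument of \citet{HS} instead.

\subsection{Notations and paper organization}

We write $f\lesssim g$ if $f\le Cg$ for a universal constant $C$, and $f\asymp g$
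if in addition $g\lesssim f$. The identity is $\Id$, the positive semidefinite
order is $\preceq$, and $\|y\|_A^2=y^\top Ay$. For $A\succ0$ and $M\succeq0$, the
spectral norm satisfies
\begin{equation}\label{eq:rayleigh}
\|A^{-1/2}MA^{-1/2}\|_\op=\max_{y\ne0}\frac{\|y\|_M^2}{\|y\|_A^2}\le\tr(A^{-1}M).
\end{equation}

Section~\ref{sec:setup} recalls the model. Section~\ref{sec:policy} states the
policy and the theorem, and derives the theorem from five lemmas.
Section~\ref{sec:conclusion} concludes. The five lemmas are proved in full in
Appendix~\ref{sec:proofs}.

\section{The problem setup}\label{sec:setup}

Fix a horizon $T\ge2$. In period $t$, the retailer sees a feature
$v_{tj}\in\R^d$ and a revenue $r_{tj}\in[0,1]$ for each product
$j\in[N]=\{1,\dots,N\}$. An assortment is a set $S\subseteq[N]$ with $|S|\le K$.
The index $0$ stands for no purchase, with $v_{t0}=0$ and $r_{t0}=0$. Put
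\[
p_{\theta,t}(j|S)=\frac{\exp\{v_{tj}^\top\theta\}}
{\sum_{k\in S\cup\{0\}}\exp\{v_{tk}^\top\theta\}},\qquad j\in S\cup\{0\}.
\]
The retailer offers an assortment $S_t$. Given everything so far, the customer's
choice $i_t$ has law $p_{\theta_0,t}(\cdot|S_t)$.

We write $\E_{\theta,t}[\,\cdot\,|S]$ and $\Cov_{\theta,t}(\,\cdot\,|S)$ for
moments over $j\sim p_{\theta,t}(\cdot|S)$. The expected revenue is
$R_t(S)=\E_{\theta_0,t}[r_{tj}|S]$. If $S_t^*$ is an assortment maximizing $R_t$,
then
\[
\mathrm{Regret}=\E\sum_{t=1}^T\big(R_t(S_t^*)-R_t(S_t)\big).
\]

\section{The MLE-UCB policy and its regret}\label{sec:policy}

The log-likelihood and the Fisher information matrices are
\[
L_t(\theta)=\sum_{s\le t}\log p_{\theta,s}(i_s|S_s),\quad
M_t(\theta|S)=\Cov_{\theta,t}(v_{tj}|S),\quad
I_t(\theta)=\sum_{s\le t}M_s(\theta|S_s).
\]
The last two are called $\hat M_t$ and $\hat I_t$ by \citet{CWZ}, whose policy is
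as follows.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{The MLE-UCB policy}, with parameters $T_0$, $\tau$ and $\omega$.
\begin{enumerate}
\item For $t\le T_0$, offer $S_t=\{\ell_t\}$ with $\ell_t$ uniform on $[N]$.
\item Compute the pilot $\theta^*\in\arg\max_{\theta\in\R^d}L_{T_0}(\theta)$.
\item For $t>T_0$, compute
$\hat\theta_{t-1}\in\arg\max_{\|\theta-\theta^*\|_2\le\tau}L_{t-1}(\theta)$
and offer an assortment $S_t$ that maximizes $\bar R_t$, where
\begin{align*}
\bar R_t(S)&=\E_{\hat\theta_{t-1},t}[r_{tj}|S]+\min\{1,\omega\,w_t(S)\},\\
w_t(S)&=\big\|I_{t-1}(\hat\theta_{t-1})^{-1/2}M_t(\hat\theta_{t-1}|S)\,
I_{t-1}(\hat\theta_{t-1})^{-1/2}\big\|_\op^{1/2}.
\end{align*}
\end{enumerate}
\end{minipage}}
\end{center}

If the pilot or an inverse fails to exist, the policy may act arbitrarily. We
will see that this does not happen on the event used in the proof.

\subsection{Regret analysis}

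We work under the two assumptions of \citet{CWZ}.
\begin{itemize}
\item[(A1)] All features satisfy $\|v_{tj}\|_2\le\nu$. For $t\le T_0$ they are
drawn i.i.d., independently of the past, from a law $\mu$ with
$\Sigma:=\E_\mu vv^\top\succeq\lambda_0\Id$, where $\lambda_0>0$.
\item[(A2)] For every $t$, every assortment $S$ and all $j,j'\in S\cup\{0\}$, we
have $p_{\theta_0,t}(j|S)\le\rho\,p_{\theta_0,t}(j'|S)$. In particular,
$\rho\ge1$.
\end{itemize}
The revenues, and the features after time $T_0$, may be chosen by an adversary
who sees the past.

\begin{theorem}[{\citealp[Theorem 1]{CWZ}}]\label{thm:main}
Assume (A1) and (A2), with the bounds chosen so that $\lambda_0\le1\le\nu$. Let
\[
\tau\asymp\frac1{\rho\nu K},\quad
T_0\asymp\max\Big\{\frac{\nu^2d\log T}{\lambda_0^2},
\frac{\rho^2(d+\log T)}{\tau^2\lambda_0}\Big\},\quad
\omega\asymp\sqrt{d\log(\rho\nu TK)},
\]
with sufficiently large constants in $T_0$ and $\omega$. Then, for universal
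constants $C_1$ and $C_2$,
\begin{equation}\label{eq:main}
\mathrm{Regret}\le C_1\Big[d\sqrt T\log(\lambda_0^{-1}\rho\nu TK)
+d^2\lambda_0^{-2}\rho^4\nu^2K^2\log T\Big]+C_2.
\end{equation}
\end{theorem}

\begin{remark}
The convention $\lambda_0\le1\le\nu$ is not written in the original statement. It
excludes no instance, since (A1) remains true when $\nu$ is increased or
$\lambda_0$ is decreased. Some such convention is necessary. Multiplying the
features by $s$ and dividing $\theta_0$ by $s$ preserves the choice model and
turns $(\nu,\lambda_0)$ into $(s\nu,s^2\lambda_0)$. For small $s$ this makes
$\omega^2$ negative, and for large $s$ it makes the bound in \eqref{eq:main}
negative.
\end{remark}

We prove the following more general statement, which needs no such convention.

\begin{theorem}\label{thm:explicit}
Assume (A1) and (A2). Let $\tau>0$ be arbitrary, put $\gamma=e^{4\nu\tau}$, and
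suppose that
\begin{equation}\label{eq:tuning}
T_0\ge\frac{512\,\gamma^2\rho\,(d+\log T)}{\tau^2\lambda_0},\qquad
\omega\ge4\gamma^2\sqrt{d\log T}.
\end{equation}
Then $\mathrm{Regret}\le T_0+3\gamma\omega\sqrt{dT\log T}+2$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:explicit}]
Since $\nu\tau\lesssim1$, we have $\gamma\lesssim1$. Since $\rho,\nu,K\ge1$, the
prescribed $T_0$ and $\omega$ satisfy \eqref{eq:tuning}. Finally, $\lambda_0\le1$
and $d+\log T\lesssim d\log T$ give
\[
T_0\lesssim d\lambda_0^{-2}\rho^4\nu^2K^2\log T,\qquad
\omega\sqrt{dT\log T}\lesssim d\sqrt T\log(\lambda_0^{-1}\rho\nu TK).\qedhere
\]
\end{proof}

One may also take $\tau=1/(4\nu)$ and the smallest $T_0$ and $\omega$ allowed by
\eqref{eq:tuning}. The regret is then
$O\big(d\sqrt T\log T+\rho\nu^2(d+\log T)/\lambda_0\big)$, for every $K$ and $N$.

\subsection{Proof of Theorem~\ref{thm:explicit}}

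There are four steps. We first state the martingale inequality. We then apply it
to the exploration design, and next to the gradient of the log-likelihood, which
controls both estimators. The last step converts estimation error into regret.

Each period contributes at most $1$ to the regret, so we may assume $T_0<T$. Set
$\lambda=32\gamma^2(d+\log T)/\tau^2$. From \eqref{eq:tuning} and
$\gamma\ge4\nu\tau$ we obtain
\begin{equation}\label{eq:lambda}
T_0\ge16\rho\lambda/\lambda_0,\qquad \lambda\ge4\nu^2(d+\log T).
\end{equation}

\subsubsection{A martingale inequality and the elliptical potential}

\begin{lemma}\label{lem:mart}
Let $g_1,\dots,g_n$ be random vectors in a Euclidean space, adapted to a
filtration $(\F_t)$, with $\E[g_t|\F_{t-1}]=0$ and $\|g_t\|_2\le b$, where $b>0$.
Let $M_t=\E[g_tg_t^\top|\F_{t-1}]$, fix a matrix $H_0\succeq b^2\Id$, and define
\[
G_t=\sum_{s=1}^tg_s,\qquad H_t=H_0+\sum_{s=1}^tM_s,\qquad
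D_t=\sum_{s=1}^t\tr(H_s^{-1}M_s).
\]
For each $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:mart}
u^\top G_t\le\|u\|_{H_t}^2+D_t+\log(1/\delta)
\qquad\text{for all }t\le n\text{ and }\|u\|_2\le1/b.
\end{equation}
Moreover, $D_t\le\log(\det H_t/\det H_0)$ always holds.
\end{lemma}

The dimension enters \eqref{eq:mart} only through traces. This allows us to use
the lemma in the space of $d\times d$ matrices without paying for its dimension
$d^2$.

\subsubsection{Analysis of pure exploration}

From now on we abbreviate $M_t=M_t(\theta_0|S_t)$ and $I_t=I_t(\theta_0)$.

\begin{lemma}\label{lem:design}
With probability at least $1-1/T$, we have $I_{T_0}\succeq\lambda\Id$.
\end{lemma}

This is Lemma~\ref{lem:mart} applied to the centered outer products of the
whitened exploration features, with a rank-one matrix in the role of $u$.

\subsubsection{Analysis of the pilot estimator and the local MLE}

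The vectors $v_{t,\ell_t}$ for $t\le T_0$ are drawn independently of the past, so
we may draw them all before the first period. Condition on values for which
$I_{T_0}\succeq\lambda\Id$. This makes $I_{T_0}$ a fixed matrix and leaves the
conditional law of each $i_t$ unchanged. Let $\F_{t-1}$ contain everything
determined before $i_t$ is drawn, including $S_t$. The vectors
\[
g_t=v_{t,i_t}-\E_{\theta_0,t}[v_{tj}|S_t]
\]
are martingale differences with $\|g_t\|_2\le2\nu$ and conditional covariance
$M_t$.

By \eqref{eq:lambda}, we may apply Lemma~\ref{lem:mart} with $b=2\nu$ and
$H_0=I_{T_0}$, so that $H_t=I_{T_0}+I_t$. Since $M_t\preceq\nu^2\Id\preceq H_0/4$,
\begin{equation}\label{eq:H}
H_t\preceq2I_t\quad\text{and}\quad H_{t+1}\preceq\tfrac94I_t
\qquad\text{for }T_0\le t<T.
\end{equation}
Also, $H_{T_0}=2H_0$ and $H_T\preceq(1+T/4)H_0\preceq TH_0$. The determinant bound
therefore gives
\begin{equation}\label{eq:D}
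D_{T_0}\le d\log2<d,\qquad D_T\le d\log T.
\end{equation}
Let $\mathcal E$ be the event that $I_{T_0}\succeq\lambda\Id$ and
\begin{equation}\label{eq:score}
u^\top G_t\le2\|u\|_{I_t}^2+D_t+\log T
\qquad\text{for all }T_0\le t<T\text{ and }\|u\|_2\le\frac1{2\nu}.
\end{equation}
Lemma~\ref{lem:mart} with $\delta=1/T$, Eq.~\eqref{eq:H} and
Lemma~\ref{lem:design} show that $\mathcal E$ has unconditional probability at
least $1-2/T$. The rest of the argument is deterministic.

\begin{lemma}\label{lem:compare}
If $\|\theta-\theta'\|_2\le2\tau$, then
$M_t(\theta|S)\preceq\gamma M_t(\theta'|S)$ and
$I_t(\theta)\preceq\gamma I_t(\theta')$ for all $t$ and $S$.
\end{lemma}

\begin{lemma}\label{lem:mle}
On $\mathcal E$, the pilot exists and $\|\theta^*-\theta_0\|_2\le\tau$. Moreover,
for $T_0\le t<T$,
\[
\|\hat\theta_t-\theta_0\|_2\le2\tau,\qquad
\|\hat\theta_t-\theta_0\|_{I_t}^2\le64\gamma^2d\log T.
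\]
\end{lemma}

Both estimators are handled by taking $u$ in \eqref{eq:score} proportional to the
estimation error. The two bounds in \eqref{eq:D} then give the scale $d+\log T$
for the pilot and the scale $d\log T$ for the local MLE.

\subsubsection{Analysis of upper confidence bounds}

\begin{lemma}\label{lem:ucb}
On $\mathcal E$, for $T_0<t\le T$, the widths $w_t(S)$ are well defined, and
\begin{enumerate}
\item $0\le\bar R_t(S)-R_t(S)\le2\omega\,w_t(S)$ for every assortment $S$;
\item $w_t(S_t)^2\le\frac94\gamma^2\tr(H_t^{-1}M_t)$.
\end{enumerate}
\end{lemma}

We can now finish the proof. On $\mathcal E$, for $t>T_0$, the first part of
Lemma~\ref{lem:ucb} and the choice of $S_t$ give
\[
R_t(S_t^*)\le\bar R_t(S_t^*)\le\bar R_t(S_t)\le R_t(S_t)+2\omega\,w_t(S_t).
\]
By the Cauchy--Schwarz inequality, the second part of the lemma and \eqref{eq:D},
\[
\sum_{t>T_0}\big(R_t(S_t^*)-R_t(S_t)\big)
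\le2\omega\Big(T\sum_{t>T_0}w_t(S_t)^2\Big)^{1/2}
\le3\gamma\omega\sqrt{TD_T}\le3\gamma\omega\sqrt{dT\log T}.
\]
Exploration adds at most $T_0$. The complement of $\mathcal E$ adds at most
$T\cdot2/T=2$ in expectation. This proves Theorem~\ref{thm:explicit}. \qed

\section{Conclusion and future directions}\label{sec:conclusion}

The regret bound for MLE-UCB follows from one martingale inequality, used twice,
together with a comparison of variances. The lower bound and the approximation
algorithms of \citet{CWZ} are separate results, which we have not revisited.

The stochastic part of (A1) and all of (A2) serve only to provide an exploration
design with $I_{T_0}\succeq\lambda\Id$. Any design with this property that is
fixed before the first purchase would do equally well. It would be interesting to
find an equally short analysis when the exploration periods are chosen
adaptively, or when the features are unbounded.

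\appendix
\section{Proofs of technical lemmas for Theorem~\ref{thm:explicit}}
\label{sec:proofs}

We use the maximal inequality of \citet{Ville}: a nonnegative supermartingale
$(W_t)$ with $W_0=1$ satisfies $\Pr(\sup_tW_t\ge1/\delta)\le\delta$.

\subsection{Proof of Lemma~\ref{lem:mart}}

Let $U$ be the ball $\{\|u\|_2\le1/b\}$, and put
\[
\Phi_t=\max_{u\in U}\big\{u^\top G_t-\|u\|_{H_t}^2\big\}.
\]
Since $\Phi_0=D_0=0$, Ville's inequality gives \eqref{eq:mart} once we show that
$e^{\Phi_t-D_t}$ is a supermartingale.

Let $u_t$ be the unique maximizer over $U$ of
$q(u)=u^\top G_{t-1}-\|u\|_{H_t}^2$. Both $H_t$ and $u_t$ are
$\F_{t-1}$-measurable. For $u_t+h\in U$, optimality gives
$h^\top\nabla q(u_t)\le0$. Hence
\[
q(u_t+h)\le q(u_t)-\|h\|_{H_t}^2
\le\Phi_{t-1}-\|u_t\|_{M_t}^2-\|h\|_{H_t}^2 .
\]
Add $(u_t+h)^\top g_t$ and maximize over $h$. Completing the square shows that
$h^\top g_t-\|h\|_{H_t}^2\le\frac14\|g_t\|_{H_t^{-1}}^2$, so
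\begin{equation}\label{eq:step}
\Phi_t\le\Phi_{t-1}-\|u_t\|_{M_t}^2+a+z/4,
\qquad\text{where }a=u_t^\top g_t,\quad z=\|g_t\|_{H_t^{-1}}^2.
\end{equation}
Here $|a|\le1$ and $0\le z\le1$. In this range $e^a\le1+a+a^2$ and
$e^{z/4}-1\le(e^{1/4}-1)z\le z/e$. Thus
\[
e^{a+z/4}=e^a+e^a(e^{z/4}-1)\le1+a+a^2+z.
\]
Given $\F_{t-1}$, the variables $a$, $a^2$ and $z$ have means $0$,
$\|u_t\|_{M_t}^2$ and $\tr(H_t^{-1}M_t)$. By \eqref{eq:step} and $1+x\le e^x$,
\[
\E\big[e^{\Phi_t-\Phi_{t-1}}\big|\F_{t-1}\big]
\le e^{-\|u_t\|_{M_t}^2}\big(1+\|u_t\|_{M_t}^2+\tr(H_t^{-1}M_t)\big)
\le e^{D_t-D_{t-1}},
\]
as required.

For the last claim, let $\sigma_i\in[0,1)$ be the eigenvalues of
$H_t^{-1/2}M_tH_t^{-1/2}$. Then
\[
\tr(H_t^{-1}M_t)=\sum_i\sigma_i\le-\sum_i\log(1-\sigma_i)
=\log\frac{\det H_t}{\det H_{t-1}},
\]
and the sum over $t$ telescopes. \qed

\subsection{Proof of Lemma~\ref{lem:design}}

Let $B=\nu^2/\lambda_0$, so that $T_0\ge16B(d+\log T)$ by \eqref{eq:lambda}. For
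$t\le T_0$, the vectors $x_t=\Sigma^{-1/2}v_{t,\ell_t}$ are i.i.d.\ with
$\E x_tx_t^\top=\Id$ and $\|x_t\|_2^2\le B$. In particular,
$d=\E\|x_t\|_2^2\le B$.

View $Z_t=\Id-x_tx_t^\top$ as a centered vector in $\R^{d\times d}$ with the
Frobenius inner product. Then $\|Z_t\|_F\le\sqrt d+B\le2B$. Centering can only
decrease a second moment, so for every matrix $A$,
\[
\E\langle A,Z_t\rangle^2\le\E(x_t^\top Ax_t)^2\le B\,\E\|Ax_t\|_2^2=B\|A\|_F^2,
\qquad \E\|Z_t\|_F^2\le\E\|x_t\|_2^4\le Bd.
\]
Thus the covariance operator of $Z_t$ has norm at most $B$ and trace at most
$Bd$.

Apply Lemma~\ref{lem:mart} to $(Z_t)$ with $b=2B$, $\delta=1/T$ and initial
matrix $H_0'=T_0B\,\Id\succeq b^2\Id$, where primes mark the quantities of this
application. We have $H_{T_0}'\preceq2T_0B\,\Id$ and $D_{T_0}'\le d$. Take
$u=yy^\top/(4B)$ in \eqref{eq:mart}. With probability at least $1-1/T$, every
unit vector $y\in\R^d$ satisfies
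\[
\frac1{4B}\Big(T_0-\sum_{t\le T_0}(y^\top x_t)^2\Big)
\le\frac{T_0}{8B}+d+\log T\le\frac{3T_0}{16B}.
\]
In other words, $\sum_{t\le T_0}x_tx_t^\top\succeq(T_0/4)\Id$.

For $t\le T_0$ we have $M_t=p_t(1-p_t)v_{t,\ell_t}v_{t,\ell_t}^\top$, where $p_t$
is the purchase probability. One of $p_t$ and $1-p_t$ is at least $1/2$, and by
(A2) the other is at least $1/(2\rho)$. Therefore
$I_{T_0}\succeq T_0\Sigma/(16\rho)\succeq\lambda\Id$, by \eqref{eq:lambda}. \qed

\subsection{Proof of Lemma~\ref{lem:compare}}

Passing from $\theta'$ to $\theta$ changes each weight
$\exp\{v_{tj}^\top\theta\}$, and hence their sum, by a factor between
$e^{-2\nu\tau}$ and $e^{2\nu\tau}$. So
$p_{\theta,t}(j|S)\le\gamma\,p_{\theta',t}(j|S)$ for all $j$. For every
$y\in\R^d$,
\[
\|y\|_{M_t(\theta|S)}^2=\min_{c\in\R}\E_{\theta,t}[(y^\top v_{tj}-c)^2|S]
\le\gamma\min_{c\in\R}\E_{\theta',t}[(y^\top v_{tj}-c)^2|S]
=\gamma\|y\|_{M_t(\theta'|S)}^2.
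\]
Summing over periods gives the claim for $I_t$. \qed

\subsection{Proof of Lemma~\ref{lem:mle}}

Direct differentiation gives
$\nabla\log p_{\theta,t}(i|S)=v_{ti}-\E_{\theta,t}[v_{tj}|S]$. Hence, for any real
numbers $f_j$,
\begin{equation}\label{eq:cov}
\nabla\,\E_{\theta,t}[f_j|S]=\Cov_{\theta,t}(v_{tj},f_j|S).
\end{equation}
It follows that $\nabla L_t(\theta_0)=G_t$ and $\nabla^2L_t(\theta)=-I_t(\theta)$.
In particular, $L_t$ is concave.

Suppose that $T_0\le t<T$, $\|\Delta\|_2\le2\tau$ and
$L_t(\theta_0+\Delta)\ge L_t(\theta_0)$. Taylor's formula and
Lemma~\ref{lem:compare} give $\Delta^\top G_t\ge\|\Delta\|_{I_t}^2/(2\gamma)$. The
vector $u=\Delta/(8\gamma)$ has norm at most $\tau/(4\gamma)\le1/(16\nu)$, so
\eqref{eq:score} yields
\[
\frac{\|\Delta\|_{I_t}^2}{16\gamma^2}\le u^\top G_t
\le\frac{\|\Delta\|_{I_t}^2}{32\gamma^2}+D_t+\log T.
\]
Every such $\Delta$ therefore satisfies
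\begin{equation}\label{eq:basic}
\|\Delta\|_{I_t}^2\le32\gamma^2(D_t+\log T).
\end{equation}

\emph{The pilot.} The set
$\{\Delta:L_{T_0}(\theta_0+\Delta)\ge L_{T_0}(\theta_0)\}$ is closed and convex,
and it contains $0$. It has no point of norm $\tau$, since \eqref{eq:basic} and
\eqref{eq:D} would then give
\[
\lambda\tau^2\le\|\Delta\|_{I_{T_0}}^2<32\gamma^2(d+\log T)=\lambda\tau^2.
\]
By convexity, the set lies in the ball of radius $\tau$, and so it is compact.
Thus $L_{T_0}$ attains its maximum, and every maximizer satisfies
$\|\theta^*-\theta_0\|_2\le\tau$.

\emph{The local MLE.} We now know that $\theta_0$ is feasible in every local
problem. Hence $L_t(\hat\theta_t)\ge L_t(\theta_0)$ and
$\|\hat\theta_t-\theta_0\|_2\le2\tau$. Apply \eqref{eq:basic} to
$\Delta=\hat\theta_t-\theta_0$, and note that
$D_t+\log T\le D_T+\log T\le2d\log T$ by \eqref{eq:D}. \qed

\subsection{Proof of Lemma~\ref{lem:ucb}}

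Write $\hat\theta=\hat\theta_{t-1}$ and $\Delta=\hat\theta-\theta_0$, so that
$\|\Delta\|_2\le2\tau$ by Lemma~\ref{lem:mle}. Lemma~\ref{lem:compare} and
\eqref{eq:H} give
\[
I_{t-1}(\hat\theta)\succeq\frac1\gamma I_{t-1}\succeq\frac4{9\gamma}H_t\succ0,
\qquad M_t(\hat\theta|S_t)\preceq\gamma M_t.
\]
So the widths are well defined, and the second claim follows from
\eqref{eq:rayleigh}.

For the first claim, fix $S$ and let
$\eta=\E_{\hat\theta,t}[r_{tj}|S]-R_t(S)$. By \eqref{eq:cov} and the mean value
theorem, $\eta=\Cov_{\bar\theta,t}(\Delta^\top v_{tj},r_{tj}|S)$ for some
$\bar\theta$ between $\theta_0$ and $\hat\theta$. A variable with values in
$[0,1]$ has variance at most $1/4$. The Cauchy--Schwarz inequality,
Lemma~\ref{lem:compare} and \eqref{eq:rayleigh} now give
\[
4\eta^2\le\|\Delta\|_{M_t(\bar\theta|S)}^2
\le\gamma\|\Delta\|_{M_t(\hat\theta|S)}^2
\le\gamma\,w_t(S)^2\|\Delta\|_{I_{t-1}(\hat\theta)}^2
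\le\gamma^2w_t(S)^2\|\Delta\|_{I_{t-1}}^2.
\]
By Lemma~\ref{lem:mle} and \eqref{eq:tuning}, we get
$|\eta|\le4\gamma^2\sqrt{d\log T}\,w_t(S)\le\omega\,w_t(S)$. Also $|\eta|\le1$.
Since $\bar R_t(S)-R_t(S)=\eta+\min\{1,\omega\,w_t(S)\}$, the first claim follows.
\qed

\end{document}
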